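# Delay-Limited Capacity of Large Poisson Coordinated MIMO Downlinks: The Optimal Delay Is Doubly Exponential in the Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, the optimal tradeoff between throughput, average delay and average power in a large coordinated MIMO downlink. The base stations (BSs) form a Poisson process. Each has a fixed number $N$ of antennas and serves one single-antenna user. The path loss exponent is $\alpha>2$, and the Rayleigh fading is independent across slots. The BSs share all channel, queue and energy state information, but they share no payload and receive no output feedback. Let $P$ be the average SNR and let $D$ be the average delay, in slots, of the delivered data. If the side of the network is at least $P^{2/(\alpha-2)}$, we show that the largest throughput per cell, over all codes and control policies, is
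$$\frac{N}{N+1}\,\Lambda+O(\log\Lambda),\qquad \Lambda=\min\Big\{\log P,\ \frac{\alpha-2}{4}\log\log D\Big\}\to\infty .$$
The optimal delay is therefore doubly exponential in the throughput, with an explicit constant. A causal, cluster-based alignment scheme attains the law. The converse rests on a dimension-free Fisher information inequality for sums of independent codewords, so it also covers lattice codes and real interference alignment.

## I. Introduction

In coordinated MIMO, neighboring BSs exchange channel state information (CSI) but not payload. Cui, Lau and Wu [1] asked how such a network should be controlled when traffic is delay-sensitive and power comes from renewable and grid sources. They designed policies that adapt to the CSI, the queue state information (QSI) and the energy state information (ESI). Using the Poisson model of [2], they also estimated the load supported by randomized transmission with zero-forcing, and identified a power-limited and an interference-limited region. Their analysis, like later work on coordinated beamforming [3], fixes the physical layer. It leaves open how much throughput coordination can deliver for a given delay and power.

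The literature suggests two different answers. Lozano, Heath and Andrews [4] showed that spectral efficiency saturates at high power when out-of-cluster interference acts as noise or the channels are unknown. With known channels, however, interference alignment gives each user of a finite network half a degree of freedom [5], or $N/(N+1)$ with $N$ transmit antennas [6]. Ergodic alignment achieves about half the interference-free rate at every SNR by waiting for matching fading states [7]. Its delay has been studied for particular schemes [8], and Li and Özgür [9] gave lower bounds on the diversity needed by vector-space schemes. Such bounds do not cover general codes. Indeed, for almost all real channel gains, real interference alignment attains half a degree of freedom per user of a finite network with no channel variation at all [10].

A characterization over all policies faces three difficulties.

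- **Arbitrary codes.** Interference need not be Gaussian. The blocklength may far exceed the number of interferers, so central limit bounds that deteriorate with dimension are of no use.
- **Codes that depend on the channel.** The BSs choose their signals knowing the fading. Every estimate must hold simultaneously for all such choices.
- **Unequal powers.** Power may be spread very unevenly over cells, slots and signal directions. No single interference level describes the network.

This paper resolves these difficulties and obtains matching upper and lower bounds (Theorem 1). The constant has a simple explanation. A delay $D$ allows interference to be aligned among about $\sqrt{\log D}$ cells, and we prove that no code aligns substantially more. These cells fill a region of radius $(\log D)^{1/4}$, outside of which the interference has relative power $(\log D)^{-(\alpha-2)/4}$. Above that floor, each user obtains the fraction $N/(N+1)$ of the signal levels.

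The achievable scheme combines the state matching of [7] with the repetition used in blind alignment [11]. The main contribution is the converse, which borrows several ideas. The scale-by-scale view of entropy is inspired by Hochman [12]. Posterior covariances appear in the central limit theorems of [13]. The proof of Lemma 3 uses Maurey's sampling argument, the semigroup method for isolating a linear part [14], and the submodularity of the entropy of sums [15]. The last step of the converse adapts the cooperative bound of [6].

## II. System Models

Logarithms are natural. The letters $c,C$ denote positive constants that depend only on $\alpha$, $N$ and the arrival probability $\lambda^Q$ defined below. Their values may change between occurrences.

### A. Network Architecture

**Assumption 1 (BS and MS Distributions).** The BS locations $x_j$ form a Poisson process of unit density in the plane. Each BS has $N\ge1$ antennas and serves one single-antenna mobile station (MS). Given the BSs, the MS locations $u_j$ are independent and uniform in the corresponding Voronoi cells. The network consists of the BSs in $[0,L]^2$, and all other BSs are silent.

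Any other density reduces to this one by rescaling distance and power. Put $r_i=|u_i-x_i|$. Nearest-BS association and the triangle inequality give
$$|u_i-x_j|\ge\max\{r_i,\ |x_i-x_j|/2\}.\tag{1}$$

**Lemma 1 (Link Distances).** *The link distance $r$ of the typical BS satisfies $\Pr[r>t]\le7e^{-\pi t^2/4}$ and $\mathbb E|\log r|<\infty$.*

The proof is in Appendix A.

### B. Physical Layer Model

Each slot contains $n$ symbols. In slot $t$, BS $j$ sends $X_j(t)\in\mathbb C^{N\times n}$ and MS $i$ receives
$$Y_i(t)=\sum_j\ell_{ij}\,h_{ij}(t)^{T}X_j(t)+Z_i(t),\qquad \ell_{ij}=|u_i-x_j|^{-\alpha/2},\quad\alpha>2.$$

**Assumption 2 (Block Fading).** The entries of the vectors $h_{ij}(t)\in\mathbb C^N$ and of the noises $Z_i(t)$ are independent $\mathcal{CN}(0,1)$ variables, independent of the locations.

### C. Bursty Source Model and Control Policy

**Assumption 3 (Bursty Source).** In each slot, each BS of the network receives one packet with probability $\lambda^Q\in(0,1]$, independently of everything else.

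The *global state* $\omega$ consists of the locations, the fading and packet arrival times in all slots, any renewable energy arrivals, and common randomness. It is independent of the noise.

**Definition 1 (Control Policy).** A policy chooses $n$, a horizon $T$, and a size $s$ in nats for each packet. Sizes may depend on $\omega$. Given $\omega$, packet contents are independent and uniform on $e^s$ values.

1. The signal $X_j(t)$ is any function of $\omega$ and of the packets that have reached BS $j$ by slot $t$.
2. Using $\omega$ and its received signals so far, MS $i$ may output one estimate of each of its packets, in any slot from the arrival slot to $T$.

A packet is *delivered* if its estimate is correct, and is dropped otherwise. Its delay is the number of slots from arrival to estimate, inclusive.

This class allows arbitrary coding across slots, and any beamforming, discontinuous transmission and battery management driven by the global state. It even allows knowledge of future states.

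## III. Problem Formulation and Optimal Tradeoff

### A. Problem Formulation

The throughput per cell, the average delay and the average power of a policy are
$$R=\frac{\mathbb E\sum s}{nTL^2},\qquad \overline D=\frac{\mathbb E\sum s\cdot\mathrm{delay}}{\mathbb E\sum s},\qquad \overline P=\frac{\mathbb E\sum_{j,t}\|X_j(t)\|_F^2}{nTL^2}.$$
The unindexed sums run over delivered packets. The power counts renewable and grid energy together.

**Problem 1 (Delay-Limited Capacity).** Find the supremum $\mathcal C_L(P,D)$ of $R$ over all policies with $\overline P\le P$ and $\overline D\le D$.

### B. Optimal Tradeoff

**Theorem 1 (Throughput, Delay and Power).** *Under Assumptions 1–3, suppose that*
$$\Lambda=\min\Big\{\log P,\ \frac{\alpha-2}{4}\log\log D\Big\}\ge2\qquad\text{and}\qquad L\ge P^{2/(\alpha-2)}.$$
*Then*
$$\Big|\,\mathcal C_L(P,D)-\frac N{N+1}\Lambda\,\Big|\le C\log\Lambda .$$

Define $\mathcal C_\infty(D)=\sup_P\limsup_{L\to\infty}\mathcal C_L(P,D)$ and $D^*(R)=\inf\{D:\mathcal C_\infty(D)\ge R\}$.

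**Corollary 1 (Optimal Delay).** *For fixed $\alpha$, $N$ and $\lambda^Q$, as $D\to\infty$ and $R\to\infty$ respectively,*
$$\mathcal C_\infty(D)=\frac{N(\alpha-2)}{4(N+1)}\log\log D+O(\log\log\log D),$$
$$\log\log D^*(R)=\frac{4(N+1)}{N(\alpha-2)}\,R+O(\log R).$$

Both results are proved in Appendix G, from Lemmas 2 and 6 below.

**Remark 1 (Interpretation of Theorem 1).** The network is power-limited when $P$ is below $(\log D)^{(\alpha-2)/4}$ and interference-limited when $P$ is above it. The constant $C$ does not depend on $P$, however large $P$ is compared with $D$.

## IV. Delay-aware Distributed Solution

Set
$$\rho=\frac{e^{\Lambda/(\alpha-2)}}{\Lambda},\qquad P'=\rho^{\alpha-2}\le P,\qquad \nu=\lceil\rho^\alpha\rceil .$$
Let $q$ round the real and imaginary part of each coordinate to the nearest point of $\nu^{-1}\mathbb Z\cap[-\nu,\nu]$.

**Algorithm 1 (Cluster-Based Alignment).**

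- **Step 1 [Clustering].** Tile the plane with squares of side $\rho$. A square is an active cluster if it lies in $[0,L]^2$ and contains at most $2\rho^2$ BSs. The remaining BSs are silent.
- **Step 2 [Encoding].** Divide time into frames of $F=\lfloor D/2\rfloor$ slots. Each BS encodes the packets of the previous frame into $F$ blocks of size $N\times n$, using a random codebook with i.i.d. $\mathcal{CN}(0,P'/N)$ entries.
- **Step 3 [Slot Grouping].** In each cluster, the *type* of slot $t$ is the list of $q(h_{ij}(t))$ over all $i\ne j$ in the cluster. Within a frame, successive slots of the same type form groups of $N+1$. Each BS sends its next unused block in the first slot of a group and repeats it in the other $N$.
- **Step 4 [Decoding].** Each MS decodes at the end of the frame, treating interference as noise.

**Lemma 2 (Performance of Algorithm 1).** *Under the hypotheses of Theorem 1, if $\Lambda$ exceeds a constant, one can choose $n$, $T$ and a common packet size so that Algorithm 1 has throughput at least $\frac N{N+1}\Lambda-C\log\Lambda$. Its average power is at most $P'$, every delivered packet has delay at most $D$, and the dropped fraction of the offered traffic is at most $C/\Lambda$.*

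The proof is in Appendix B. The BSs use only past and present CSI from their own cluster.

## V. Converse Analysis

### A. Notation

Fix $F\ge3$ and a frame of at most $F$ slots. Regard its signals as real vectors, scaled by $\sqrt2$ so that the noise is standard Gaussian. Then
$$Y_i=\sum_j\ell_{ij}H_{ij}X_j+Z_i\in\mathbb R^d,\qquad X_j\in\mathbb R^{Nd},$$
where $d$ is $2n$ times the number of slots. The letter $Z$ denotes standard Gaussian noise independent of the other variables present.

In this section, $\omega$ may be any random element that determines the locations and the fading. Given $\omega$, the $X_j$ are independent and square integrable, and they vanish outside $[0,L]^2$. Their laws may depend on $\omega$ in any way. Information quantities and covariances are computed for fixed $\omega$.

Write $J(V)$ for the Fisher information matrix of $V$. We use three standard facts [16]. In the first two, $V$ has finite variance and an independent nondegenerate Gaussian summand.

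- **(F1)** If $U$ is independent of $V$, then $J(V+U)\preceq J(V)$. Also $J(Z)=I$.
- **(F2)** For $A\succeq0$, $\ h(V+A^{1/2}Z)-h(V)=\frac12\int_0^1\operatorname{tr}\big(A\,J(V+(tA)^{1/2}Z)\big)dt$.
- **(F3)** If $\Gamma=\mathbb E\operatorname{Cov}(X|S)$ and $B$ has $d$ rows, then
$$I(X;BX+Z|S)\le\frac d2\log\Big(1+\frac{\operatorname{tr}(B\Gamma B^T)}d\Big)\le\frac12\operatorname{tr}(B\Gamma B^T).$$

### B. Many Weak Interferers Act as Gaussian Noise

**Lemma 3 (Dimension-Free Smoothing).** *Let $X_1,\dots,X_K$, $K\ge2$, be independent square-integrable vectors, and put $\Gamma_j=\mathbb E\operatorname{Cov}(X_j\,|\,X_j+Z)$. Let $B_j$ be matrices with $d$ rows and let $m$ be an integer with $1\le m\le K^{1/3}$. Define*
$$Y=\sqrt{\frac mK}\sum_jB_jX_j+Z,\qquad\kappa=1+\frac1{Kd}\sum_j\operatorname{tr}\big((B_jB_j^T)^2\big).$$
*Then, for an absolute constant $C$,*
$$\frac1{Kd}\sum_j\operatorname{tr}\big(J(Y)B_j\Gamma_jB_j^T\big)\le C\kappa\,m^{-1/4}\sqrt{\log K}.$$

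The proof is in Appendix C.

**Remark 2 (Interpretation of Lemma 3).** The matrix $\Gamma_j$, which satisfies $0\preceq\Gamma_j\preceq I$, marks the directions in which $X_j$ is still uncertain at unit resolution. The matrix $J(Y)$ marks the directions in which a receiver could still detect an added unit Gaussian signal. The lemma says that these two sets of directions are nearly orthogonal on average, for every code and blocklength.

### C. The Range of Alignment

Let $H$ be an independent copy of the operators $H_{ij}$, and define $\mathcal E(\Gamma)=\mathbb E_H[H\Gamma H^T]$. We have $\mathbb E[H^TH]=I$ and $\mathcal E(I)=NI$.

**Lemma 4 (Uniform Averaging of the Fading).** *Fix $\tau\ge2$ and weights $w_{ij}\in[0,1]$, $1\le i,j\le K$. There is a function $\varepsilon\ge0$ of the fading with*
$$\mathbb E\,\varepsilon\le C\Big(e^{-\tau^2/4}+\tau^2\,\frac{\sqrt K+\sqrt{\log F}}K\Big)$$
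*such that, simultaneously for all $0\preceq J_i\preceq I$ and $0\preceq\Gamma_j\preceq I$,*
$$\sum_{i,j}w_{ij}\operatorname{tr}\big(J_i\,\mathcal E(\Gamma_j)\big)\le4\sum_{i,j}w_{ij}\operatorname{tr}\big(J_iH_{ij}\Gamma_jH_{ij}^T\big)+K^2d\,\varepsilon .$$

The proof is in Appendix D. The threshold $K\approx\sqrt{\log F}$ enters here.

### D. Raising the Noise Level Scale by Scale

Let $\mathcal S$ be the set of positive definite maps on $\mathbb R^d$ that are complex-linear and act on each slot separately. A map $\Sigma\in\mathcal S$ also acts on $X_j$, antenna by antenna, and then $H_{ij}\Sigma=\Sigma H_{ij}$. Define
$$\mathcal I_j(\Sigma)=I\big(X_j;X_j+\Sigma^{1/2}Z\big),\qquad\psi_i(\Sigma)=I\Big(X_i;\sum_j\ell_{ij}H_{ij}X_j+\Sigma^{1/2}Z\Big).$$
Thus $\psi_i(I)=I(X_i;Y_i)$. A small value of $\mathcal I_j(\Sigma)$ will play the role of a power constraint at level $\Sigma$.

Put $p=\lceil8\alpha+18\rceil$ and
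$$a_k=2^{\alpha+1}\,2^{-(\alpha-2)k}\,k^{2\alpha-p}.\tag{2}$$
Let $k_0\ge2$ be the least integer such that
$$4^k\ge k^{3p}\sqrt{\log F}\qquad\text{for all }k\ge k_0.\tag{3}$$
For a square $Q$, we write $j\in Q$ when $x_j\in Q$.

**Lemma 5 (One Scale).** *Let $Q$ be a square of side $2^k$ with $k>k_0$, and let $\Sigma\in\mathcal S$ depend on $\omega$ in any way. There is $\Sigma'\in\mathcal S$, also depending on $\omega$, with $a_{k-1}\Sigma'\succeq a_k\Sigma$ and*
$$\sum_{j\in Q}\big[\mathcal I_j(\Sigma')-\mathcal I_j(\Sigma)\big]\le\frac{Cd\,4^k}{k^2},\qquad\mathbb E\sum_{i\in Q}\big[\psi_i(a_k\Sigma)-\psi_i(a_{k-1}\Sigma')\big]\le\frac{Cd\,4^k}{k^2}.$$

The proof is in Appendix E. Each step lowers the effective SNR from $1/a_k$ to $1/a_{k-1}$. The losses per unit area are summable in $k$, which removes the dependence on the transmit power.

**Lemma 6 (Information in One Frame).** *Let $P\ge e$, $L\ge P^{2/(\alpha-2)}$ and $\Lambda_F=\min\{\log P,\frac{\alpha-2}4\log\log F\}$. Then*
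$$\mathbb E\sum_iI(X_i;Y_i)\le\frac{dL^2}2\Big[\frac N{N+1}\Lambda_F+C\log(2+\Lambda_F)\Big]+\frac1{2P}\,\mathbb E\sum_j|X_j|^2 .$$

The proof is in Appendix F.

## VI. Results and Discussions

### A. Effect of BS Coordination

Applied to one-slot frames, Lemma 6 bounds the mutual information per cell and symbol by a constant that does not depend on $P$. For fixed $N$, beamforming and scheduling with one-slot codes therefore have bounded throughput in a large network. Coding across fading states removes this bound, but only at the rate $\log\log D$. The antennas multiply that rate by $N/(N+1)$.

### B. Effect of the Energy Supply

The converse uses only the total average power, so it holds for every battery size and harvesting process. Power beyond $(\log D)^{(\alpha-2)/4}$ adds at most $O(\log\log\log D)$ to the throughput. Conversely, keeping the leading term $\frac N{N+1}\log P$ of finite-network theory requires $\log D\ge P^{4/(\alpha-2)-o(1)}$.

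### C. Scope of the Result

Theorem 1 is a scaling law and gives no numerical prediction at practical delays. Its error constant depends on $N$, so it does not determine the regime $N\to\infty$ at fixed delay. Throughput is averaged over cells, and Algorithm 1 may leave a vanishing fraction of cells unserved. Payload sharing, receiver cooperation and output feedback are outside the model.

## VII. Summary

For Poisson downlinks with a fixed number of antennas, independent Rayleigh block fading and sufficiently large area, the capacity per cell under CSI-only coordination is, to leading order, $\frac N{N+1}\min\{\log P,\frac{\alpha-2}4\log\log D\}$. Causal repetition within clusters attains this value, and no code or state-aware policy improves on it.

## Appendix A: Proof of Lemma 1

Place the typical BS at the origin. If $r>t$, convexity gives a point of its cell at distance $t$. The open disc of radius $t$ around that point contains no BS. This disc contains one of seven fixed discs of radius $t/2$, whose centers are equally spaced on the circle of radius $t$. The tail bound follows.

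Let $\xi$ be the distance to the nearest other BS. The cell contains a disc of radius $\xi/2$, so
$$\Pr[r\le t]\le\Pr[\xi\le\sqrt t]+4t\le(\pi+4)t.$$
The two bounds give $\mathbb E|\log r|<\infty$. ∎

## Appendix B: Proof of Lemma 2

**Groups.** A type has at most $8N\rho^4$ real coordinates, each taking $2\nu^2+1$ values. Since $\rho^4\le\Lambda^{-4}\log D$ and $\log\nu\le C\Lambda$, there are at most $\sqrt D$ types when $\Lambda$ is large. Each type leaves at most $N$ slots in an incomplete group. The number of complete groups in a frame is therefore
$$G\ge\frac{F-N\sqrt D}{N+1}.$$

**Good cells.** Call BS $i$ good if all of the following hold:

- it lies in an active cluster, at distance at least $\rho/\Lambda$ from the cluster boundary;
- $r_i\le\Lambda$, and no other BS is within distance $1/\Lambda$;
- $\sum_{j:\,|x_j-x_i|\ge\rho/\Lambda}|x_j-x_i|^{-\alpha}\le\Lambda(\rho/\Lambda)^{2-\alpha}$.

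We have $\rho/L\le1/\Lambda$. Lemma 1, Campbell's formula, and the Markov and Chebyshev inequalities then show that the expected number of BSs in $[0,L]^2$ that are not good is at most $CL^2/\Lambda$.

**Mutual information.** Fix a good BS $i$ and one of the $n$ symbol positions. Split the intra-cluster interference into the part carried by $q(h_{ij}(t))$ and the rest. The first part is the same in all slots of a group. The rest, together with the inter-cluster interference and the noise, has variance at most
$$e(t)=1+P'\sum_{j\ne i\text{ in the cluster}}\ell_{ij}^2\,|h_{ij}(t)-q(h_{ij}(t))|^2+P'\sum_{j\text{ outside}}\ell_{ij}^2\,|h_{ij}(t)|^2 .$$
The mean square quantization error is at most $C\nu^{-2}$. By (1) and goodness, the mean of $e(t)$ over the fading is at most $C\Lambda^\alpha$. Hence $\sum_te(t)\le CF\Lambda^{\alpha+1}$ with probability at least $1-1/\Lambda$.

In a complete group $g=\{t_0,\dots,t_N\}$, subtract the output at $t_0$ from the other $N$ outputs. The common interference cancels. The desired vector is multiplied by $\ell_{ii}A_g$, where $A_g$ has rows $(h_{ii}(t_l)-h_{ii}(t_0))^T$. The remaining Gaussian disturbance has covariance of trace at most $2N\sum_{t\in g}e(t)$. The group thus carries mutual information at least
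$$N\log\frac{P'\ell_{ii}^2}N+\log|\det A_g|^2-N\log\Big(2\sum_{t\in g}e(t)\Big).$$
The inputs of different groups are independent, so the frame carries at least the sum of these quantities.

The grouping does not depend on the direct channels. Given the grouping, the variables $\log|\det A_g|^2$ are therefore i.i.d. with finite variance, and their average exceeds $-C$ with probability at least $1-C/G$. Apply Jensen's inequality to the last term, and use $\ell_{ii}^2\ge\Lambda^{-\alpha}$ and $\log P'=\Lambda-(\alpha-2)\log\Lambda$. With probability at least $1-C/\Lambda$, the frame carries at least $FR_1$ nats per symbol position, where
$$R_1=\frac N{N+1}\Lambda-C\log\Lambda .$$

**Traffic.** Give every packet the size $s=\log\lfloor\exp(nR_1(1-1/\Lambda)/\lambda^Q)\rfloor$. If a BS receives more than $\lambda^QF(1+1/\Lambda)$ packets in a frame, drop them. By Chebyshev's inequality this drops a fraction at most $C/\Lambda$ of the traffic.

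Otherwise the message has at most $nFR_1(1-\Lambda^{-2})$ nats. For fixed locations and fading, the frame is a memoryless vector Gaussian channel used $n$ times. On the event above, the random coding error probability tends to zero as $n\to\infty$. By dominated convergence, we may choose $n$ so that such errors affect a fraction at most $1/\Lambda$ of the traffic.

Use $\lceil\Lambda\rceil$ frames and drop the arrivals of the last one. The total dropped fraction is at most $C/\Lambda$, so the throughput is at least $R_1-C$. Every delivered packet has delay at most $2F\le D$. ∎

## Appendix C: Proof of Lemma 3

Put $b=\sqrt{m/K}$ and $\delta=m^{-1/4}$. Note that $\frac1{Kd}\sum_j\|B_j\|_F^2\le\kappa$. Introduce independent observations $S_j=X_j+\sqrt2Z_j$. They satisfy $\mathbb E\operatorname{Cov}(X_j|S_j)\preceq2I$.

**Step 1: Correlating a codeword with a Gaussian vector.** Fix $j$ and omit it from the notation. Let $\zeta,\zeta'$ be standard Gaussian vectors, independent of each other and of $(X,S)$. Put
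$$W=\delta\zeta+\sqrt{1-\delta^2}\,\zeta',\qquad O=X+\sqrt2\,W .$$
The average $(S+O)/2$ is sufficient for $X$ and has standard Gaussian noise. Hence $\mathbb E\operatorname{Cov}(X|S,O)=\Gamma$.

Using fresh randomness, draw $X'$ from the law of $X$ given $(S,O)$, and put $\tilde X=X'-\mathbb E[X|S]$. Then $(S,X')$ has the law of $(S,X)$, and $S$ is independent of $\zeta$. With $\hat X=\mathbb E[X|S,O]$, orthogonality of the estimation error gives
$$\mathbb E[\tilde XW^T]=\mathbb E[(\hat X-X)W^T]=\tfrac1{\sqrt2}\,\mathbb E[(\hat X-X)(O-X)^T]=\tfrac1{\sqrt2}\Gamma .$$

The function $f(W)=\mathbb E[\tilde X|W]$ therefore has mean zero and first Hermite component $\Gamma W/\sqrt2$. Conditioning on $\zeta$ multiplies the Hermite component of degree $l$ by $\delta^l$. Since $\mathbb E|Bf(W)|^2\le\mathbb E|B\tilde X|^2\le2\|B\|_F^2$, we obtain
$$\mathbb E[\tilde X|\zeta]=\frac\delta{\sqrt2}\Gamma\zeta+\eta(\zeta),\qquad\mathbb E|B\eta(\zeta)|^2\le2\delta^4\|B\|_F^2 .$$

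Take $m$ copies $(S^r,\tilde X^r)$ that are conditionally i.i.d. given $\zeta$. Construct them independently of the original variables $(X_u,S_u)_{u\le K}$. Write
$$b\sum_{r=1}^mB\tilde X^r=G+E,\qquad G=\frac{bm\delta}{\sqrt2}B\Gamma\zeta .$$
Splitting $E$ into its conditional mean and its fluctuation given $\zeta$ yields
$$\mathbb E|E|^2\le2b^2(m^2\delta^4+m)\|B\|_F^2=\frac{4m^2}K\|B\|_F^2 .\tag{4}$$
The Gaussian vector $G$ has covariance
$$A_j=\frac{m^{5/2}}{2K}B_j\Gamma_j^2B_j^T .$$

**Step 2: A group of interferers hides one codeword.** For $\mathcal A\subseteq\{1,\dots,K\}$, let
$$U_{\mathcal A}=b\sum_{u\in\mathcal A}B_uX_u+\frac Z{\sqrt{3m}},\qquad\varphi(\mathcal A)=h(U_{\mathcal A}|S_1,\dots,S_K)-h(U_\emptyset).$$
For $j\notin\mathcal A$, the increment
$$\Delta(j,\mathcal A)=\varphi(\mathcal A\cup\{j\})-\varphi(\mathcal A)=I(X_j;bB_jX_j+U_{\mathcal A}\,|\,S_1,\dots,S_K)$$
is nonnegative. By data processing it decreases as $\mathcal A$ grows. By (F3), $\varphi$ of the full set is at most $\frac d2\log(1+6m^2\kappa)$.

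Let $g=\lfloor(K-1)/m\rfloor$, so that $g+1\ge K/m$. Along a uniformly random ordering of the indices, the expected increments decrease. For a uniform pair $(j,\mathcal A)$ with $|\mathcal A|=g$ and $j\notin\mathcal A$, it follows that
$$\mathbb E\,\Delta(j,\mathcal A)\le\frac{md}{2K}\log(1+6m^2\kappa).\tag{5}$$

**Step 3: Several groups hide the Gaussian vector.** Fix $j$ and disjoint sets $\mathcal A_1,\dots,\mathcal A_m$ of size $g$ that avoid $j$. Let $U_r=U_{\mathcal A_r}$, with independent noises, and put $V=\sum_rU_r+Z'/\sqrt3$. Then
$$G+V=\sum_r\big(bB_j\tilde X^r+U_r\big)+\big(Z'/\sqrt3-E\big).$$

Let $\mathbf S$ consist of all the $S_u$ and $S^r$. Each $S^r$ is independent of $\zeta$, and the copies are conditionally independent. Hence $\mathbf S$ is independent of $\zeta$, and the law of $\tilde X^r$ given $\mathbf S$ is its law given $S^r$.

Given $\mathbf S$, the noises $U_1,\dots,U_m,Z'$ are mutually independent and independent of $(\zeta,\tilde X^1,\dots,\tilde X^m)$. For parallel channels with independent noises, mutual information is at most the sum over the channels, even when the inputs are dependent. Therefore
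$$h(V+G)-h(V)\le I(\zeta;G+V|\mathbf S)\le\sum_r\Delta(j,\mathcal A_r)+\tfrac32\,\mathbb E|E|^2 .\tag{6}$$

**Step 4: Passing to Fisher information.** Obtain $A_j'$ from $A_j$ by capping its eigenvalues at $1/3$. The Gaussian noise in $V$ has covariance $\frac23I$. For $0\le t\le1$, the vector $Y$ thus has the law of $V+(tA_j')^{1/2}Z$ plus an independent vector. By (F1) and (F2),
$$h(V+G)-h(V)\ge h\big(V+A_j'^{1/2}Z\big)-h(V)\ge\tfrac12\operatorname{tr}\big(J(Y)A_j'\big).$$
Since $x\le\min(x,1/3)+x^2$ and $J(Y)\preceq I$, we also have
$$\operatorname{tr}(J(Y)A_j)\le\operatorname{tr}(J(Y)A_j')+\operatorname{tr}(A_j^2).$$

Average over a uniform choice of $(j,\mathcal A_1,\dots,\mathcal A_m)$ and use (4)–(6). This gives
$$\frac1{Kd}\sum_j\operatorname{tr}\big(J(Y)B_j\Gamma_j^2B_j^T\big)\le\frac{2\log(1+6m^2\kappa)+24\kappa}{\sqrt m}+\frac{\kappa\,m^{5/2}}{2K}\le\frac{C\kappa\log K}{\sqrt m},$$
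where the last step uses $m^3\le K$. Finally,
$$\operatorname{tr}(JB_j\Gamma_jB_j^T)\le\operatorname{tr}(JB_j\Gamma_j^2B_j^T)^{1/2}\,\|B_j\|_F .$$
The Cauchy–Schwarz inequality in $j$ completes the proof. ∎

## Appendix D: Proof of Lemma 4

In slot $t$, the operator $H_{ij}$ equals $\sum_{l=1}^{2N}g_{ij}^l(t)E_l$. Here the $g_{ij}^l(t)$ are independent standard real Gaussians. Each $E_l$ selects one antenna and multiplies by $1/\sqrt2$ or $\sqrt{-1}/\sqrt2$.

Replace each $g$ by $\hat g=g\,\mathbf 1\{|g|\le\tau\}$ to obtain $\hat H_{ij}$. Then $\hat g$ has mean zero and variance $v\in[1/2,1]$. Moreover,
$$\operatorname{tr}(J_i\hat H_{ij}\Gamma_j\hat H_{ij}^T)\le2\operatorname{tr}(J_iH_{ij}\Gamma_jH_{ij}^T)+2\|H_{ij}-\hat H_{ij}\|_F^2,\tag{7}$$
and $\mathbb E\|H_{ij}-\hat H_{ij}\|_F^2\le Cd\,e^{-\tau^2/4}$.

For each $(t,t',l,l')$, form the $K\times K$ matrix
$$\Xi^{tt'll'}_{ij}=w_{ij}\big(\hat g_{ij}^l(t)\,\hat g_{ij}^{l'}(t')-v\,\mathbf 1\{t=t',\,l=l'\}\big).$$
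Its entries are independent, centered and bounded by $\tau^2$. The operator norm of such a matrix exceeds $C\tau^2(\sqrt K+u)$ with probability at most $2e^{-u^2}$ [17, Theorem 4.4.5]. There are at most $(2NF)^2$ of these matrices. Their largest norm $\xi$ therefore satisfies
$$\mathbb E\,\xi\le C\tau^2\big(\sqrt K+\sqrt{\log F}\big).$$

Write $J_i^{tt'}$ and $\Gamma_j^{tt'}$ for the blocks indexed by pairs of slots. With the Frobenius inner product,
$$\sum_{i,j}w_{ij}\Big[\operatorname{tr}(J_i\hat H_{ij}\Gamma_j\hat H_{ij}^T)-v\operatorname{tr}(J_i\mathcal E(\Gamma_j))\Big]=\sum_{l,l'}\sum_{t,t'}\sum_{i,j}\Xi_{ij}^{tt'll'}\big\langle J_i^{tt'},E_l\Gamma_j^{tt'}E_{l'}^T\big\rangle .$$
The innermost sum has absolute value at most $\xi\,(\sum_i\|J_i^{tt'}\|_F^2)^{1/2}(\sum_j\|\Gamma_j^{tt'}\|_F^2)^{1/2}$. By Cauchy–Schwarz over $(t,t')$, the whole expression has absolute value at most
$$4N^2\xi\Big(\sum_i\|J_i\|_F^2\Big)^{1/2}\Big(\sum_j\|\Gamma_j\|_F^2\Big)^{1/2}\le C\xi Kd .$$
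Combining this with (7) and $v\ge1/2$ proves the lemma, with
$$\varepsilon=\frac{C\xi}K+\frac4{K^2d}\sum_{i,j}\|H_{ij}-\hat H_{ij}\|_F^2 .\qquad∎$$

## Appendix E: Proof of Lemma 5

Multiply all signals by $\Sigma^{-1/2}$. This map commutes with the channels, so we may assume $\Sigma=I$. Put $K=4^k$ and $\theta=a_{k-1}/a_k$. By (2), $1<\theta\le2^p$.

**Step 1: Choice of $\Sigma'$.** Let
$$\Gamma_j=\mathbb E\operatorname{Cov}(X_j|X_j+Z),\qquad M=\frac1K\sum_{j\in Q}\mathcal E(\Gamma_j).$$
The law of $H$ is invariant under a separate phase rotation of each slot. So $M$ commutes with these rotations, which means that it is complex-linear and acts on each slot separately.

Let $\Pi$ be the spectral projection of $M$ for the eigenvalues that are at least $k^{-2}$, and put $\Pi^\perp=I-\Pi$. Define
$$\Sigma'=\Pi+\theta^{-1}\Pi^\perp\in\mathcal S .$$
Then $a_{k-1}\Sigma'=a_k(I+(\theta-1)\Pi)\succeq a_kI$.

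**Step 2: The first inequality.** Observing $X_j+\Sigma'^{1/2}Z$ is equivalent to observing both $X_j+Z$ and $\sqrt{\theta-1}\,\Pi^\perp X_j+Z'$. Since $\mathbb E[H^TH]=I$ and $\Pi^\perp$ commutes with $H$, we have $\operatorname{tr}(\Pi^\perp\Gamma_j)=\operatorname{tr}(\Pi^\perp\mathcal E(\Gamma_j))$. By (F3),
$$\sum_{j\in Q}\big[\mathcal I_j(\Sigma')-\mathcal I_j(I)\big]\le\frac{\theta K}2\operatorname{tr}(\Pi^\perp M)\le\frac{\theta Kd}{2k^2}.$$

**Step 3: Reduction of the second inequality.** Let
$$V_i=a_k^{-1/2}\sum_{j\ne i}\ell_{ij}H_{ij}X_j+Z,\qquad J_i=J(V_i)\preceq I.$$
The quantity $\psi_i$ is the entropy of the output minus the entropy of the interference plus noise. Added noise increases both entropies. By (F1) and (F2),
$$\psi_i(a_kI)-\psi_i(a_{k-1}\Sigma')\le h\big(V_i+\sqrt{\theta-1}\,\Pi Z'\big)-h(V_i)\le\frac\theta2\operatorname{tr}(J_i\Pi).$$

Call $i\in Q$ regular if $r_i\le2^k$ and $Q$ contains at most $2K$ BSs. By Lemma 1 and the Poisson variance, the expected number of irregular indices is at most $C$. Each of them has $\operatorname{tr}(J_i\Pi)\le d$. Since $\Pi\preceq k^2M$, it remains to prove
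$$\mathbb E\sum_{i\text{ regular}}\ \sum_{j\in Q}\operatorname{tr}\big(J_i\mathcal E(\Gamma_j)\big)\le\frac{CdK^2}{k^4}.\tag{8}$$

**Step 4: Near pairs.** The expected number of pairs $i,j\in Q$ with $|x_i-x_j|<2^k/k^2$, including $i=j$, is at most $K+\pi K^2/k^4$. Each contributes at most $Nd$. Their total is within the bound (8).

**Step 5: Far pairs.** For the remaining pairs in (8), inequality (1) and regularity give
$$2^{k-1}k^{-2}\le|u_i-x_j|\le3\cdot2^k .$$
For these pairs put
$$w_{ij}=\Big(\frac{2^{k-1}k^{-2}}{|u_i-x_j|}\Big)^\alpha\in\big[(6k^2)^{-\alpha},\,1\big].$$
Put $w_{ij}=0$ for all other pairs, and pad the index set to size $2K$ with zero weights. The weights depend only on the locations.

With $m=k^p$, definition (2) gives $\ell_{ij}^2/a_k=w_{ij}\,m/(2K)$ for far pairs. Hence $V_i$ is the sum of
$$\sqrt{\frac m{2K}}\sum_j\sqrt{w_{ij}}\,H_{ij}X_j+Z$$
and an independent vector. By (3), $m^3\le2K$.

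For each $\omega$ and each regular $i$, apply (F1) and Lemma 3 with $B_j=\sqrt{w_{ij}}H_{ij}$. The resulting $\kappa$ has mean at most $C$ over the fading, because $\operatorname{tr}((H_{ij}H_{ij}^T)^2)=2n\sum_t|h_{ij}(t)|^4$. Summing over $i$ gives
$$\mathbb E\sum_{i,j}w_{ij}\operatorname{tr}(J_iH_{ij}\Gamma_jH_{ij}^T)\le CdK^2k^{1/2-p/4}.$$

Now condition on the locations and apply Lemma 4 with $\tau=k$. That lemma holds for all $J_i$ and $\Gamma_j$ at once, so their dependence on the fading is harmless. Using the lower bound on the weights, the far pairs contribute to (8) at most
$$CdK^2k^{2\alpha}\Big(k^{1/2-p/4}+e^{-k^2/4}+k^22^{-k}+k^24^{-k}\sqrt{\log F}\Big).$$
By (3) and $p\ge8\alpha+18$, this is at most $CdK^2k^{-4}$. ∎

## Appendix F: Proof of Lemma 6

Put $a=\max\{a_{k_0},1/P\}\le1$. Minimality of $k_0$ gives $k_0\log4\le\frac12\log\log F+3p\log k_0+C$. With (2), this yields
$$\log(1/a)\le\Lambda_F+C\log(2+\Lambda_F).\tag{9}$$
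Let $k_1\ge0$ be the least integer with $4^{k_1}\ge\log(1/a)$. By (2) and (3), $k_1\le k_0$. Call the dyadic squares of side $2^{k_1}$ *small squares*.

**Step 1: Lowering the effective SNR to $1/a$.** If $a=1/P$, cover the network with small squares and assign $\Sigma=PI$ to each.

Otherwise, let $k^*>k_0$ be the least integer with $a_{k^*}\le1/P$. Then $2^{k^*}\le2P^{1/(\alpha-2)}$. Cover the network with dyadic squares of side $2^{k^*}$, and assign $\Sigma=a_{k^*}^{-1}I$ to each. Apply Lemma 5 to each square, pass $\Sigma'$ to its four children, and repeat down to side $2^{k_0}$.

In both cases the initial receiver noise is the true noise, and initially $\mathcal I_j(\Sigma)\le\mathbb E[|X_j|^2\,|\,\omega]/(2P)$. The covered area $A$ is at most $L^2(1+C/\log P)$. Each BS $i$ ends with a map $\Sigma_i\in\mathcal S$ that is constant on small squares. Since $\sum_kk^{-2}<\infty$,
$$\mathbb E\sum_iI(X_i;Y_i)\le\mathbb E\sum_i\psi_i(a\Sigma_i)+CdA,\tag{10}$$
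$$\mathbb E\sum_i\mathcal I_i(\Sigma_i)\le\frac{\mathbb E\sum_j|X_j|^2}{2P}+CdA .\tag{11}$$

**Step 2: Groups of $N+1$ cells.** Using the locations only, split the BSs of each small square into groups of $N+1$, with at most $N$ left over. Label one group $0,1,\dots,N$ and put $\mathcal B=\{1,\dots,N\}$.

Normalize their common $\Sigma$ to $I$. Reveal all inputs outside the group, which can only increase each $\psi_i$. Let $Y_i'$ be the resulting outputs, whose noise has covariance $aI$, and let $S=(X_j+Z_j')_{0\le j\le N}$. Then
$$\psi_i\le\mathcal I_i+I(X_i;Y_i'|S).$$
The inputs are independent given $S$, so
$$\sum_{i\in\mathcal B}I(X_i;Y_i'|S)\le I(X_{\mathcal B};Y'_{\mathcal B}|S),\qquad I(X_0;Y_0'|S)\le I(X_0;Y'_{\mathcal B},Y_0'|X_{\mathcal B},S).$$
By the chain rule,
$$\sum_{i=0}^N(\psi_i-\mathcal I_i)\le I(X_0,X_{\mathcal B};Y'_{\mathcal B}|S)+I(X_0;Y_0'|Y'_{\mathcal B},X_{\mathcal B},S).$$

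The mean conditional covariance of each input is at most $I$. By (F3), the first term is at most
$$\frac{Nd}2\log\Big(1+\frac1{aNd}\sum_{i\in\mathcal B}\sum_{j=0}^N\ell_{ij}^2\|H_{ij}\|_F^2\Big).$$

For the second term, let $G(t)$ be the $N\times N$ matrix with rows $\ell_{i0}h_{i0}(t)^T$, $i\in\mathcal B$. It is almost surely invertible. Given $X_{\mathcal B}$, inverting it recovers $X_0$ from $Y'_{\mathcal B}$ up to Gaussian noise. Subtracting the resulting estimate of the signal from $Y_0'$ leaves only noise. The second term is therefore at most
$$n\sum_t\log\big(1+\ell_{00}^2\,|h_{00}(t)^TG(t)^{-1}|^2\big).$$

Both bounds depend only on the locations and the fading. Within a group, $r_i\le|u_i-x_j|\le r_i+2^{k_1+1}$. The logarithm of the norm of the inverse of a square Gaussian matrix is integrable. Averaged over the fading, the group therefore contributes at most
$$\frac d2\Big[N\log\frac1a+C(1+k_1)+C\sum_{i=0}^N|\log r_i|\Big]$$
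to $\sum_i(\psi_i-\mathcal I_i)$.

**Step 3: Summation.** For a leftover BS, reveal all other inputs and use (F3). Averaged over the fading, this gives
$$\psi_i-\mathcal I_i\le\frac d2\Big[\log\frac1a+C+C|\log r_i|\Big].$$
There are at most $NA/4^{k_1}$ leftover BSs, and $4^{k_1}\ge\log(1/a)$. The expected number of groups is at most $A/(N+1)$. By Lemma 1,
$$\mathbb E\sum_i\big[\psi_i(a\Sigma_i)-\mathcal I_i(\Sigma_i)\big]\le\frac{dA}2\Big[\frac N{N+1}\log\frac1a+C(1+k_1)\Big].$$
Now combine this with (9)–(11), using $k_1\le C\log(2+\Lambda_F)$ and $\log(1/a)\le\log P$. ∎

## Appendix G: Proof of Theorem 1 and Corollary 1

**Lower bound.** For large $\Lambda$ this is Lemma 2. For bounded $\Lambda\ge2$ it is trivial after enlarging $C$.

**Upper bound.** Take a policy with throughput $R$, $\overline D\le D$ and $\overline P\le P$. Since $\Lambda\ge2$, we have $D>e$. By Markov's inequality, packets delivered with delay at most $D^2$ carry throughput at least $(1-1/D)R$.

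Cut time into frames of $F=\lceil D^3\rceil$ slots with a uniformly random offset. The first and last frames may be shorter. A given interval of at most $D^2$ slots is cut with probability at most $1/D$. For some fixed offset, the packets that arrive and are delivered within a single frame thus carry throughput at least $(1-1/D)^2R$.

Fix a frame. Add to $\omega$ the contents of all packets that arrived earlier, and all earlier noise. Given this enlarged state, the frame inputs $X_j$ are independent. Every estimate that MS $i$ makes during the frame is a function of its frame output $Y_i$.

For a packet of size $s$ arriving in the frame, Fano's inequality gives
$$s\cdot\Pr[\text{delivered within the frame}]\le I(\text{packet};Y_i)+\log2 .$$
The packets are independent, so for BS $i$ these mutual informations sum to at most $I(X_i;Y_i)$. At most one packet arrives per slot.

Apply Lemma 6 to each frame and add. The values of $d/2$ sum to $nT$, and the scaled energies sum to at most $2nTL^2P$. Therefore
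$$(1-1/D)^2R\le\frac N{N+1}\Lambda_F+C\log(2+\Lambda_F)+1+\log2 .$$
Since $\Lambda_F\le\Lambda+C$ and $\Lambda/D\le C$, the upper bound follows.

**Corollary.** The function $\mathcal C_L(P,D)$ is nondecreasing in $P$. Theorem 1 applies, with the same constant, to every $P\ge(\log D)^{(\alpha-2)/4}$ and all large $L$. This gives the formula for $\mathcal C_\infty(D)$. That function is nondecreasing in $D$, and inverting it gives the formula for $D^*(R)$. ∎
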